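# Provable long-time confinement of unstable Vlasov–Poisson plasmas from sparse noisy sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a collisionless plasma can be held near an unstable equilibrium by a controller that reads finitely many density sensors, at discrete times, with noise of size $\sigma$. For the nonlinear one-dimensional Vlasov–Poisson system we prove confinement for a time of order $\sigma^{-2}\log^{-5}(1/\sigma)$. Up to the logarithm, this is the best that any policy can do even for the linearized system. With exact sensors, the plasma is confined forever and its electric field decays. The initial perturbation must be small in $L^2$, independently of $\sigma$, and needs no derivatives. The result applies to every linear finite-window policy that stabilizes the linearized system, including one learned by behavior cloning, once a weak open-loop random field is added to it. The main step shows that linear response theory remains valid over a full diffusive time for forces that deliver a small impulse in every Galilean frame.

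## 1 Introduction

A feedback loop that suppresses a plasma instability also passes its sensor noise on to the particles. In a collisionless plasma nothing erases this forcing. It is stored in phase-space filaments that density sensors cannot see, and it can return through echoes and particle trapping. The confinement time of a controlled plasma is therefore a nonlinear question, however small the noise.

Xia, Li and Mou [XLM26a] asked whether sparse macroscopic measurements suffice to stabilize the Vlasov–Poisson system. They studied policies that imitate an expert who cancels the electric field. Their guarantee lasts for a power of the logarithm of the inverse imitation error. Their later work [XLM26b] reaches the horizon $\epsilon^{-2/9}$, provided the loss along the learner's own trajectory is $\epsilon^2$. Both results need analytic initial data, and both leave the following question open.

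> *With a fixed number of sensors of noise level $\sigma$, how long can the nonlinear plasma be kept near an unstable equilibrium?*

A particle that receives independent kicks of size $\sigma$ needs a time $\sigma^{-2}$ to change its velocity by order one, so this is the natural target. The difficulty is that the same kicks displace it by a full wavelength after a time $\sigma^{-2/3}$. From then on, the motion is no longer a perturbation of free streaming.

We reach the target up to a logarithm. The results are as follows.

- We add to the feedback a weak random field, or *dither*, which uses no measurements. With it, linear stabilization implies nonlinear confinement for a time $c\sigma^{-2}\log^{-5}(1/\sigma)$, and for all time if $\sigma=0$. The initial data may be discontinuous (Theorem 1).
- If only the modes $|k|\le M$ fail the Penrose condition, then $2M+1$ sensors suffice (Proposition 1). For cloned linear policies, the imitation error only has to lie below a fixed threshold (Corollary 1).
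- In the linearized system, the mean square deviation from equilibrium is at least $c\sigma^2T$ at time $T$, whatever the policy (Proposition 2).

The dither acts as an artificial collision operator $\nu\partial_v^2$, which makes the plasma forget its filaments after a time $\nu^{-1/3}$. It also changes the equilibrium after a time $\nu^{-1}$. The work lies in taking $\nu$ as small as $\sigma^2$, up to logarithms.

### 1.1 Related work

**Control of kinetic instabilities.** Stabilizing fields have been designed from the initial state [ELMY25], from the full distribution function [LWC25], and by instantaneous optimization [YH26]. The closest works are [XLM26a, XLM26b]. We use their model of sampled noisy density sensors, with a finite resolution. The second paper also shows that behavior cloning can fail if the demonstrations miss an unstable mode. Its Proposition 1 is a finite-dimensional analogue of our Corollary 1.

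**Landau damping and weak collisions.** Nonlinear Landau damping near stable equilibria holds for analytic and Gevrey data [MV11, BMM16, GNR21], and meets obstructions at lower regularity [LZ11, Bed21]. With collisions of frequency $\nu$, the Maxwellian is stable under Sobolev perturbations of size $\nu^{1/3}$ [Bed17]. In weighted $L^2$ the sharp threshold is $\nu^{1/2}$ [ZZ26]. These are results on initial value problems. In one damping time, sensor noise builds up a rough perturbation of $L^2$ size $\sigma\nu^{-1/6}$. Keeping it below $\nu^{1/2}$ would give only the horizon $\sigma^{-3/2}$. We work far above that threshold, using the fact that noise is spread over all phase velocities.

**Dither and averaging.** Dither is a classical tool in nonlinear control [ZS76]. That high-frequency transport noise produces diffusion was shown by Galeati [Gal20], quantified in [FGL24], and proved for Vlasov equations by Flandoli and Luo [FL25]. Lemma 1 adapts this idea and the stochastic convolution method of [FGL24]. The norm in Section 4.2 draws on oscillation-center variables [Dew73] and on estimates for oscillatory integrals that are uniform in frequency [CG16]. The time scale $\nu^{-1/3}$ is that of resonance broadening [Dup66].

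## 2 Problem setup

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure. Other periods reduce to this one by scaling $x$ and $v$. We consider

$$
\partial_tf+v\partial_xf+(E+H+\xi)\partial_vf=0,\qquad E=E[f]:=\partial_x^{-1}\int f\,dv. \tag{1}
$$

Here $\partial_x^{-1}$ removes the mean and takes the primitive of mean zero. The field $H$ is the feedback and $\xi$ is the dither. Our fields have the opposite sign to those of [XLM26a]. All fields have zero spatial mean and vanish for $t<0$. We write $F_k$ for Fourier coefficients in $x$, and $\langle v\rangle=(1+v^2)^{1/2}$.

**Assumption 1.** The equilibrium $\mu$ is a probability density on $\mathbb R$ with $|\mu^{(j)}(v)|\le C\langle v\rangle^{-4}$ for $0\le j\le5$. Its Fourier transform satisfies $|\hat\mu(\zeta)|+|\hat\mu'(\zeta)|\le Ce^{-\lambda_0|\zeta|}$ for some $\lambda_0>0$.

Finite Gaussian mixtures qualify, including two-stream and bump-on-tail profiles. The initial datum is any probability density with

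$$
0\le f_0\le C_{\rm in}\langle v\rangle^{-4},\qquad \|f_0-\mu\|_{L^2}\le\varepsilon. \tag{2}
$$

**Observation model.** There are $N$ sensors at points $x_1,\dots,x_N$, read at the times $j\eta$, $j\ge1$. Let $\theta\ge0$ be smooth, of unit mass, and supported in $(0,\eta)\times(-\eta,\eta)$. With $\rho=\int f\,dv$, the readings are

$$
y_{i,j}=\iint\theta(j\eta-t,x_i-x)(\rho_t(x)-1)\,dx\,dt+\sigma W_{i,j}, \tag{3}
$$

where the $W_{i,j}$ are independent standard Gaussians. We set $y_j=(y_{i,j})_{i\le N}$, and $y_j=0$ for $j\le0$. The hardware $(N,\eta,\theta)$ stays fixed as $\sigma\to0$.

**Policies.** Let $\mathbb K_M$ be the space of real trigonometric polynomials of degree at most $M$ and mean zero. A policy $\Theta$ consists of linear maps $\Theta_0,\dots,\Theta_L:\mathbb R^N\to\mathbb K_M$. It applies the field

$$
H_t=\sum_{l=0}^L\Theta_ly_{j-l}+\mathrm{err}_j,\qquad j\eta\le t<(j+1)\eta. \tag{4}
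$$

The action errors $\mathrm{err}_j\in\mathbb K_M$ may depend on the past in any way, subject to $\|\mathrm{err}_j\|_\infty\le\sigma^{4/3}$.

### 2.1 Linearly stabilizing policies

In the linearization at $\mu$, a total force $F$ induces the electric field $\mathcal LF$, where

$$
(\mathcal LF)_k(t)=\int_0^t\kappa_k(t-s)F_k(s)\,ds,\qquad\kappa_k(r)=-r\hat\mu(kr)\mathbf 1_{r>0}. \tag{5}
$$

The dielectric function is $\mathcal D_k(z)=1-\int_0^\infty e^{-zr}\kappa_k(r)\,dr$.

Since $\rho-1=\partial_xE$, the noise-free parts of (3) and (4) define a causal linear operator $\mathcal C$ acting on $E$. Thus $H=\mathcal CE+d$, where $d$ collects the noise and the action errors. The linearized closed loop is the Volterra equation

$$
F=(I+\mathcal C)\mathcal LF+d. \tag{6}
$$

Denote its solution, for an arbitrary locally bounded field $d$, by $\mathcal Td$.

**Definition 1.** The policy is *linearly stabilizing* if, for some $\gamma>0$, the operator $\mathcal T$ is bounded in the norm $\|F\|_\gamma=\sup_te^{\gamma t}\|F_t\|_\infty$.

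The operator $\mathcal T$ commutes with delay by $\eta$. Cutting $d$ into sampling intervals therefore gives

$$
\|(\mathcal Td)_t\|_\infty\le C\sup_{s\le t}e^{-\gamma(t-s)/2}\|d_s\|_\infty. \tag{7}
$$

The simplest example imitates the expert $H=-E$ by interpolating the current readings:

$$
\Theta^*y=-\sum_{0<|k|\le M}\frac1{ikN}\sum_{n=1}^Ny_ne^{ik(x-x_n)}. \tag{8}
$$

**Proposition 1.** *Suppose that Assumption 1 holds and that $\mathcal D_k$ has no zero in $\{\operatorname{Re}z\ge0\}$ for $|k|>M$. Take $N\ge2M+1$ equally spaced sensors. For small enough $\eta$, the policy $\Theta^*$ is linearly stabilizing.*

The proof is in Section 4.1. Such an $M$ always exists, because $\|\kappa_k\|_{L^1}=O(k^{-2})$. The experiment in [XLM26a] has streams at $\pm2.4$ and period $10\pi$. The Penrose integral gives a critical wavenumber of about $0.52$, so there $M=2$ and five sensors suffice.

## 3 Dithered feedback and its theoretical guarantees

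### 3.1 The dither

Let $\beta_k,\beta_k'$ be independent Brownian motions, independent of the sensor noise. We take

$$
\xi_t(x)=\sqrt{\frac{2\nu(t)}{K(t)}}\sum_{k=1}^{K(t)}\big(\dot\beta_k(t)\cos kx+\dot\beta'_k(t)\sin kx\big),\qquad K(t)=\big\lceil(2+\lfloor t\rfloor)^{C_K}\big\rceil. \tag{9}
$$

Fix $q\ge10$, and let $t_1$ be the multiple of $\eta$ nearest to $\sigma^{-1/(q+1)}$. The intensity is first annealed and then held just above the noise level:

$$
\nu(t)=\begin{cases}\nu_0(1+t)^{-2},&t<t_1,\\ \nu_*:=C_*\sigma^2\log^5(1/\sigma),&t\ge t_1,\end{cases}\qquad T_\sigma:=\frac{\nu_0}{\nu_*}. \tag{10}
$$

If $\sigma=0$ we set $t_1=T_0=\infty$. The total impulse that the dither gives a particle before time $T_\sigma$ has variance at most $4\nu_0$.

Equation (1) means that $f$ is transported by the stochastic characteristics, whose flow preserves area. This problem is globally well posed. Indeed, $E$ is bounded by conservation of mass. In the variable $v-\int_0^t\xi_s(x)\,ds$, the characteristics solve an ordinary differential equation with linear growth. So $\rho$ is bounded and $E$ is Lipschitz on bounded time intervals. The usual contraction argument, in mean square and up to stopping times, then gives a unique solution.

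### 3.2 Confinement guarantees

**Theorem 1.** *Suppose that Assumption 1 holds and that $\Theta$ is linearly stabilizing. Fix $q\ge10$, $C_{\rm in}>0$ and $\delta\in(0,1)$. There exist $\nu_0\in(0,\delta)$ and positive constants $C_K,C_*,\varepsilon,\sigma_0$ with the following property. For every $\sigma\in[0,\sigma_0]$ and every $f_0$ satisfying (2), with probability at least $1-\delta$, the solution of (1), (3), (4), (9) satisfies*

$$
\sup_{t<T_\sigma}\|f_t-\mu\|_{L^2}^2+\int_0^{T_\sigma}\|E_t\|_{L^2}^2\,dt\le\delta \tag{11}
$$

*and*

$$
\|E_t\|_\infty+\|H_t\|_\infty\le\delta\langle t\rangle^{-q}+\sigma^{2/3}\qquad\text{for all }t<T_\sigma. \tag{12}
$$

*Here $T_\sigma=(\nu_0/C_*)\,\sigma^{-2}\log^{-5}(1/\sigma)$ and $T_0=\infty$.*

We prove this in Section 4.2.

The bound (11) is in the strong norm, for the collisionless solution itself. It implies that the electric energy averaged over the run is $O(\sigma^2\log^5(1/\sigma))$. For $\sigma=0$, the theorem gives Lyapunov stability in probability and damping at any prescribed polynomial rate, for data with no smoothness.

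The proof uses $\sigma$ only as an upper bound on the noise level. With exact sensors, adversarial action errors of size $\epsilon$ are therefore tolerated for a time $\epsilon^{-3/2}$, up to logarithms.

We next apply the theorem to imitation learning. Let $(Y,E)$ be a random observation window and the corresponding field, drawn from the demonstrations. The behavior cloning risk is $\mathcal R(\Theta)=\mathbb E\|\Theta Y+E\|_{L^2}^2$.

**Corollary 1.** *Let $\Pi$ be a finite-dimensional linear space of policies containing a linearly stabilizing policy $\Theta^*$. There is $c_*>0$, independent of $\sigma$ and of the demonstrations, such that the following holds. Suppose that $\mathbb E\|\Theta Y\|_{L^2}^2\ge\lambda|\Theta|^2$ on $\Pi$ for some $\lambda>0$. Then Theorem 1 applies to every $\widehat\Theta\in\Pi$ with $\mathcal R(\widehat\Theta)+\mathcal R(\Theta^*)\le c_*\lambda$.*

The proof is in Section 4.1. Under this coverage condition, a learning error below a fixed threshold affects only the constants in the confinement time.

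### 3.3 The limit set by linear theory

Consider the linearized system

$$
\partial_tg+v\partial_xg+(E[g]+H+\xi)\mu'=0,
$$

observed through (3) with $\int g\,dv$ in place of $\rho-1$. We allow any dither of the form (9). The action on $[j\eta,(j+1)\eta)$ is constant in time. It may be any square-integrable $L^2(\mathbb T)$-valued function of $y_1,\dots,y_j$ and the dither.

**Proposition 2.** *Suppose that Assumption 1 holds and that some $\mathcal D_k$ has a zero with positive real part. There are $c,C>0$ and a Gaussian initial perturbation with $\mathbb E\|g_0\|_{L^2}^2\le C\sigma^2$ such that every such policy satisfies*

$$
\mathbb E\|g_T\|_{L^2}^2\ge c\sigma^2T\qquad\text{for all }T\in\eta\mathbb N.
$$

The proof, in Section 4.3, combines classical filtering and prediction arguments. It shows that Theorem 1 attains the time scale of the best linearized control, up to a logarithm. We do not claim a converse for the nonlinear system.

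## 4 Proofs

Constants implied by $\lesssim$ may depend on $\mu$, the hardware, $\Theta$, $q$ and $C_{\rm in}$. They never depend on $\sigma$ or $\nu_0$. We bound the $L^1(\mathbb T)$ norm of a convolution kernel by the $\ell^2$ norm of its Fourier coefficients.

### 4.1 Proofs of Proposition 1 and Corollary 1

Split $F=F^{\rm lo}+F^{\rm hi}$ in (6) at frequency $M$, and split $d$ likewise. Since $\mathcal C$ takes values in $\mathbb K_M$, we have $F^{\rm hi}=\mathcal LF^{\rm hi}+d^{\rm hi}$. For $\gamma<\lambda_0/2$ and a large $M'\ge M$,

$$
\int_0^\infty e^{\gamma r}\Big(\sum_{|k|>M'}|\kappa_k(r)|^2\Big)^{1/2}dr\le\frac12. \tag{13}
$$

A Neumann series therefore handles $|k|>M'$. Each mode with $M<|k|\le M'$ has an exponentially decaying resolvent kernel, because $\mathcal D_k$ has no zero in the closed right half-plane [GNR21, Section 3]. So $\|F^{\rm hi}\|_\gamma\lesssim\|d\|_\gamma$ for a small $\gamma$ independent of $\eta$.

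The low modes solve

$$
F^{\rm lo}=(I+\mathcal C)\mathcal LF^{\rm lo}+\mathcal C\mathcal LF^{\rm hi}+d^{\rm lo}.
$$

If $G$ takes values in $\mathbb K_M$, there is no aliasing, since $N>2M$. For $j\eta\le t<(j+1)\eta$ we then have

$$
(\mathcal CG)_k(t)=-\iint\theta(r,x)e^{-ikx}G_k(j\eta-r)\,dx\,dr.
$$

Hence $\|(I+\mathcal C)G\|_\gamma\le C_M\eta(\|G\|_\gamma+\|\partial_tG\|_\gamma)$. Also $\partial_t(\mathcal LF)_k=\kappa_k'*F_k$. So $(I+\mathcal C)\mathcal L$ has norm $O(\eta)$ on the low modes, and a second Neumann series proves Proposition 1.

For the corollary, the triangle inequality gives

$$
\sqrt\lambda\,|\widehat\Theta-\Theta^*|\le\mathcal R(\widehat\Theta)^{1/2}+\mathcal R(\Theta^*)^{1/2}\le\sqrt{2c_*\lambda}.
$$

By (7) we may take $\gamma<\lambda_0/2$ in Definition 1. Then $\mathcal C\mathcal L$ is bounded in $\|\cdot\|_\gamma$ and depends linearly on the policy. A Neumann series shows that all policies in $\Pi$ near $\Theta^*$ are linearly stabilizing. ∎

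### 4.2 Proof of Theorem 1

We switch the feedback off at the first sampling time at which it would exceed $1$ in sup norm. The bounds below, applied before that time, show that this never happens on the good event.

Let $F=E+H$ be the force without the dither, and put

$$
D_F=\partial_t+v\partial_x+F\partial_v-\nu(t)\partial_v^2,\qquad\|g\|_*=\sup_{x,v}\langle v\rangle^2|g|,\qquad\bar g=\int g\,dx.
$$

Let $P^F_{t,s}$ be the propagator of $D_Fh=0$, and let $U_{t,s}=P^0_{t,s}$. We take $\nu_0<1/3$, so that $\int_0^{T_\sigma+2}\nu\le1$ for small $\sigma$.

Write $r=t-s$ and $\nu_-=\inf_{[s,t]}\nu$. The operator $U_{t,s}$ is a Gaussian convolution followed by the shear $x\mapsto x-rv$. The covariance dominates $c\operatorname{diag}(\nu_-r^3,\nu_-r)$, and the velocity variance is at most $2$. Therefore

$$
\|U_{t,s}\partial_v^jg\|_*\lesssim(\nu_-r)^{-j/2}\|g\|_*,\quad\text{with an extra factor }e^{-c\nu_-r^3}\text{ if }\bar g=0. \tag{14}
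$$

Integration by parts gives $E[U_{t,s}\partial_vg]=r\int U_{t,s}(g-\bar g)\,dv$. Hence

$$
\|E[U_{t,s}\partial_vg]\|_\infty\lesssim re^{-c\nu_-r^3}\|g\|_*. \tag{15}
$$

For a product $F(x)b(v)$ the formula is explicit:

$$
E[U_{t,s}\partial_v(Fb)]_k=r\hat b(kr)\exp\Big(-k^2\int_s^t\nu(u)(t-u)^2du\Big)F_k. \tag{16}
$$

The proof rests on four lemmas. The first replaces the dither by diffusion.

**Lemma 1.** *Given $\nu_0$ and $\varepsilon_1>0$, there are $\varepsilon$ and $C_K$, independent of small $\sigma$, such that the following holds with probability at least $1-\delta/2$. There is a function $h$ on $[0,T_\sigma)$ with $h_0=\mu$ that solves $D_Fh=0$, apart from jumps $J_n$ at integer times $n$, and*

$$
\|J_n\|_*\le\varepsilon_1\langle n\rangle^{-2q-3},\qquad\|E[f_t-h_t]\|_\infty+|\langle f_t-h_t,\mu\rangle|\le\varepsilon_1\langle t\rangle^{-2q-3}.
$$

The other three lemmas are deterministic. The next one treats the annealing phase.

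**Lemma 2.** *For each small $\nu_0$ there is $\varepsilon_1\in(0,\nu_0)$ with the following property. Suppose that the conclusion of Lemma 1 holds, and that $\|d_t\|_\infty\le\varepsilon_1\langle t\rangle^{-q}$ for $t\le t_1$. Then for $t\le t_1$ we have $\|E_t\|_\infty+\|H_t\|_\infty\le\nu_0\langle t\rangle^{-q}$, and*

$$
h_t=U_{t,0}\mu+b_t(v)+\tilde h_t,\qquad\sum_{j\le5}\|\partial_v^jb_t\|_*\le\nu_0,\qquad\|\tilde h_t\|_*\le\nu_0\langle t\rangle^{2-q}.
$$

After time $t_1$ the force no longer decays, and its sup norm is too large for perturbation theory. We measure instead the impulse it delivers in a moving frame. For a large time scale $\tau$ and a velocity $w$, define

$$
\|G\|_w=\tau\inf\Big\{\sup_t\int_{t-\tau}^t\|A_s\|_{W^{1,\infty}}ds+\sup_t\|B_t\|_{W^{2,\infty}}\ :\ G=A+(\partial_t+w\partial_x)B\Big\}. \tag{17}
$$

The identity holds on $\mathbb R\times\mathbb T$, and $A,B$ have mean zero and vanish for $t<0$. Put

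$$
\|G\|_{\mathbb Y}=\sup_w\|G\|_w,\qquad\|G\|_{\mathbb Y,T}=\|G\mathbf 1_{t\le T}\|_{\mathbb Y}.
$$

A decomposition on $t\le T$ extends to all times by setting $A=0$ and transporting $B$ with speed $w$. So $\|G\|_{\mathbb Y,T}$ is nondecreasing in $T$. If $G\in L^\infty_{\rm loc}W^{1,\infty}$, it is continuous in $T$ and vanishes at $T=0$, because a short time segment can be placed in $A$.

For sampled signals we also use

$$
\|G\|_{\mathbb S}=\tau\sup_{\omega,t}\Big\|\sum_{j\ge0}e^{-(1/\tau+i\omega)j\eta}G_{t-j\eta}\Big\|_\infty.
$$

**Lemma 3.** *Suppose that $G=(I+\mathcal C)(\mathcal LG+S)+d$ on $[0,T]$, where $d$ takes values in $\mathbb K_M$. Then*

$$
\|G\|_{\mathbb Y,T}\le C_1\big(\|S\|_{\mathbb Y,T}+\|d\|_{\mathbb S}\big),
$$

*with $C_1$ independent of $T$ and $\tau$.*

The last lemma is the main estimate. It justifies linear response over a diffusive time.

**Lemma 4.** *Let $\nu\equiv\tau^{-3}$, with $\tau$ large depending on $\nu_0$. Let $\Lambda=\log\tau$, $a\le\Lambda^{-2}$ and $T\le\nu_0\tau^3$. Assume that:*

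- *the profile $\mu^*(v)$ satisfies $\sum_{j\le2}\|\partial_v^j\mu^*\|_*\lesssim1$ and $|\hat\mu^*(\zeta)-\hat\mu(\zeta)|\lesssim\nu_0\langle\zeta\rangle^{-5}$;*
- *$F=G+e$, where $G,e\in L^\infty([0,T];W^{1,\infty})$, $\|G\|_{\mathbb Y,T}\le a$ and $\|e\|_\infty\le a^2\tau^{-2}$;*
- *$h$ starts from $\mu^*$ and solves $D_Fh=0$ on $[0,T]$, apart from finitely many jumps $J$, possibly including one at time $0$, with $\sum\|J\|_*\le a^2/\tau$.*

*Then*

$$
\|E[h]-\mathcal LG\|_{\mathbb Y,T}\lesssim(a\Lambda^2+\nu_0)\,a, \tag{18}
$$

*and for $t\le T$,*

$$
\|E[h_t]\|_\infty\lesssim\frac a\tau,\qquad\|h_t-U_{t,0}\mu^*\|_*\lesssim a,\qquad\int_0^T\|E[h_s]\|_{L^2}^2ds\lesssim a^2\Lambda^2. \tag{19}
$$

The lemmas are proved in Sections 4.2.1–4.2.4. We now deduce the theorem.

**Choice of constants.** We choose $\nu_0$ small, then $\varepsilon_1$ by Lemma 2, and then $\varepsilon\le\nu_0$ and $C_K$ by Lemma 1. For $\sigma>0$, set

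$$
\tau=\nu_*^{-1/3},\qquad\Lambda=\log\tau\asymp\log(1/\sigma),\qquad a=a_0\Lambda^{-2}.
$$

We choose $a_0$ small, then $C_*$ large, and finally $\sigma_0$ small.

**The noise.** With probability tending to one as $\sigma\to0$, we have $\|d_t\|_\infty\le\sigma\log(1/\sigma)$ on $[0,T_\sigma]$, and

$$
\|d\mathbf 1_{[t_1,T_\sigma]}\|_{\mathbb S}\lesssim\sigma\tau^{3/2}\Lambda^{1/2}+\tau^2\sigma^{4/3}\lesssim C_*^{-1/2}\Lambda^{-2}.
$$

Indeed, the noise contributes Gaussian sums of variance $O(\sigma^2\tau)$ to the definition of $\|\cdot\|_{\mathbb S}$. These sums are periodic in $\omega$, with derivative $O(\sigma\tau^2\max|W_{i,j}|)$. A union bound over $O(\tau^3)$ sampling times and an $\omega$-grid of mesh $\tau^{-3}$ gives the first term. The second term bounds the action errors. We work on the intersection of this event with that of Lemma 1.

**First phase.** Since $\langle t_1\rangle^q\sigma\log(1/\sigma)\to0$, Lemma 2 applies. It bounds $E$ and $H$ up to time $t_1$, and gives $|\langle f_t-\mu,\mu\rangle|\lesssim\nu_0$ there. If $\sigma=0$, then $d=0$ and this phase covers all times.

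**Second phase.** Move the time origin to $t_1$ and discard the earlier part of each signal. Set

$$
\mu^*=U_{t_1,0}\mu+b_{t_1},\qquad G=E[h]+H,\qquad e=E[f-h],\qquad S=E[h]-\mathcal LG.
$$

By Lemma 2, $\mu^*$ satisfies the hypothesis of Lemma 4. We regard $\tilde h_{t_1}$ as a jump at the new origin. Since $q\ge10$, the jumps have total size $O(\sigma^{8/11})$, and $\|e\|_\infty\lesssim\sigma^2$. As $\tau\le\sigma^{-2/3}$, both bounds are admissible in Lemma 4 for small $\sigma$.

The feedback law reads

$$
G=(I+\mathcal C)(\mathcal LG+S)+d',\qquad d'=d+\mathcal Ce+d^0.
$$

Here $d^0$ is the action due to the field before $t_1$. It has size $O(\sigma^{10/11})$ and lasts for a bounded time. Truncate $d'$ at the end of the run. Then $\|d'\|_{\mathbb S}\le a/(2C_1)$ for large $C_*$ and small $\sigma$.

Suppose that $\|S\|_{\mathbb Y,T}\le a/(2C_1)$ for some $T\le T_\sigma-t_1$. Lemma 3 gives $\|G\|_{\mathbb Y,T}\le a$. Then (18) gives

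$$
\|S\|_{\mathbb Y,T}\le C(a_0+\nu_0)a\le\frac a{4C_1}.
$$

By continuity in $T$, the bound holds until the end of the run, and so does (19).

In this phase, therefore, $\|E_t\|_\infty\lesssim a/\tau+\sigma^2=o(\sigma^{2/3})$. By (4), also $\|H_t\|_\infty=o(\sigma^{2/3})$. The integral of $\|E_t\|_{L^2}^2$ is $o(1)$, and $|\langle f_t-\mu,\mu\rangle|\lesssim\nu_0+a$.

**The strong norm.** The flow preserves $\|f_t\|_{L^2}$. Hence, in both phases,

$$
\|f_t-\mu\|_{L^2}^2=\|f_0-\mu\|_{L^2}^2+2\langle f_0-f_t,\mu\rangle\lesssim\nu_0
$$

for small $\sigma$. Taking $\nu_0$ small compared with $\delta$ proves (11) and (12). ∎

#### 4.2.1 Proof of Lemma 1

Call a quantity *moderate* if it is at most $C\langle n\rangle^C$, where $C$ may depend on $\nu_0$ and $\delta$ but not on $n,\sigma,C_K,\varepsilon$. Put $\alpha_n=K(n)^{-1/2}+\varepsilon\mathbf 1_{n=0}$. Call a quantity *negligible* if it is at most a moderate multiple of $\alpha_n^c$, for an absolute constant $c>0$.

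On $[n,n+2]$, the quantity $1/\nu_-$ is moderate, since $\nu(t)\gtrsim\nu_0\langle t\rangle^{-2q-2}$. The force $F_t$ is uniformly bounded in $BV(\mathbb T)$, since $\|\partial_xE\|_{L^1}\le2$ and $H$ is bounded in $\mathbb K_M$.

The Itô form of (1) is $D_Ff=\dot{\mathcal M}$, where

$$
d\mathcal M=-\sqrt{2\nu/K}\sum_{k\le K}(\cos kx\,d\beta_k+\sin kx\,d\beta_k')\,\partial_vf.
$$

Let $f'_0=\mu$, and $f_n'=f_n$ for $n\ge1$. Define $g_n(t)=f_t-P^F_{t,n}f'_n$ on $[n,n+1]$, and continue it by $P^F$ afterwards. Telescoping gives $f_t=P^F_{t,0}\mu+\sum_{n\le t}g_n(t)$. We set

$$
h_t=f_t-\sum_{t-2<n\le t}g_n(t).
$$

Then $h_0=\mu$, and $D_Fh=0$ apart from the jumps $J_{n+2}=g_n(n+2)$.

On $[n,n+2]$, Duhamel's formula gives $g_n+\mathcal Kg_n=Z_n$, where

$$
\mathcal Kg(t)=\int_n^tU_{t,s}\partial_v(F_sg_s)\,ds,\qquad Z_n(t)=U_{t,n}(f_n-f_n')+\int_n^{t\wedge(n+1)}U_{t,s}\,d\mathcal M_s.
$$

**Step 1: bounds on $Z_n$.** Along a characteristic, the velocity has a bounded drift and a martingale part of quadratic variation at most $2$. By (2) and preservation of area,

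$$
\mathbb E\sup_{t\le n+1}\|\langle v\rangle^3f_t\|_{L^p}^p\lesssim\langle n\rangle^{3p}\qquad(p=2,8).
$$

On $[n,n+1]$ we have $Z_n=f-U_{t,n}f_n'+\mathcal Kf$, and afterwards $Z_n$ is propagated by $U$. Estimate (14) also holds in these weighted spaces. So $\sup_t\|\langle v\rangle^3Z_n(t)\|_{L^2\cap L^8}$ has moderate expectation.

Next, substitute $x\mapsto x+(t-n)v$ and take Fourier transforms. At frequency $(k,\zeta)$, the operator $U_{t,s}$ becomes a deterministic multiplier in $[0,1]$ that is monotone in $s$. After integration by parts, the stochastic convolution is at most twice the supremum of the transformed martingale. That martingale has quadratic variation at most

$$
\frac C{K(n)}\langle k,\zeta\rangle^2\int_n^{n+1}\sum_l|\hat f_s(l,\zeta-k(s-n))|^2ds.
$$

Apply Doob's inequality, multiply by $\langle k,\zeta\rangle^{-4}$, integrate in $\zeta$ and sum in $k$. Since $\|f_s\|_{L^2}$ is constant, we obtain $\mathbb E\sup_t\|Z_n(t)\|_{H^{-2}}^2\lesssim\alpha_n^2$.

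By Markov's inequality and a union bound, the following holds with probability at least $1-\delta/2$. For all $n$, uniformly on $[n,n+2]$, the norm $\|\langle v\rangle^3Z_n\|_{L^2\cap L^8}$ is moderate and $\|Z_n\|_{H^{-2}}$ is negligible.

It follows that

$$
\|\langle v\rangle^2\phi(x)Z_n\|_{H^{-2}}\ \text{ is negligible, uniformly over }\|\phi\|_{BV}\le1. \tag{20}
$$

To see this, mollify $\phi$ at scale $1/V$ and cut off smoothly at $|v|\sim V$. The main term is $O(V^4\|Z_n\|_{H^{-2}})$. Mollification changes $\phi$ by $O(V^{-1/4})$ in $L^4$, so both errors are moderate multiples of $V^{-1/4}$ in $L^2$. Now optimize in $V$.

**Step 2: from $Z_n$ to $g_n$.** For $r=t-s\le2$ and $j=0,1$, the Gaussian kernel satisfies

$$
\|U_{t,s}\partial_vg\|_*\lesssim\nu_-^{-1}r^{-3/4}\|\langle v\rangle^2g\|_{L^8},\qquad\|U_{t,s}\partial_v^jg\|_*\lesssim(\nu_-r)^{-C}\|\langle v\rangle^2g\|_{H^{-2}}. \tag{21}
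$$

Use the first bound for $r\le r_0$, and the second with (20) for $r>r_0$. Optimizing in $r_0$ shows that $\sup_t\|\mathcal KZ_n\|_*$ is negligible.

The operator $(I+\mathcal K)^{-1}$ has moderate norm for $\sup_{[n,n+2]}\|\cdot\|_*$. Indeed, cut its argument into $O(1/\nu_-)$ pieces, each supported in a time interval of length $c\nu_-$. On that interval the Neumann series converges by (14). Afterwards the solution is propagated by $P^F$, which is bounded in $\|\cdot\|_*$ for bounded times because $F$ is bounded. Hence

$$
g_n-Z_n=-(I+\mathcal K)^{-1}\mathcal KZ_n
$$

is negligible in $\|\cdot\|_*$.

By (20) and (21), $Z_n(n+2)=U_{n+2,n+1}Z_n(n+1)$ is negligible in $\|\cdot\|_*$. So is $J_{n+2}$. The kernel of $\partial_x^{-1}$ lies in $BV$ and $\langle v\rangle^{-2}\in H^2$, so (20) shows that $\|E[Z_n]\|_\infty$ is negligible. So is $\langle Z_n,\mu\rangle$. The lemma follows by taking $C_K$ large and $\varepsilon$ small. ∎

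#### 4.2.2 Proof of Lemma 2

In this proof, $C_0$ denotes constants that may depend on $\nu_0$. The field $S=E-\mathcal LF$ is continuous in time, and $F=\mathcal T((I+\mathcal C)S+d)$.

Suppose that $\|S_s\|_\infty\le\varepsilon_0\langle s\rangle^{-q}$ on $[0,t]$, where $\varepsilon_1\le\varepsilon_0\le1$. By (7),

$$
\|F_s\|_\infty+\|E_s\|_\infty\lesssim\varepsilon_0\langle s\rangle^{-q}\qquad(s\le t).
$$

Since $\int(\|F\|_\infty+\nu)\lesssim1$, the stochastic representation of $P^F$ gives $\|h_s\|_*\lesssim1$.

Duhamel's formula reads

$$
h_t=U_{t,0}\mu-\int_0^tU_{t,s}\partial_v(F_sh_s)\,ds+\sum_{n\le t}U_{t,n}J_n. \tag{22}
$$

Let $b_t$ be the $x$-average of the contributions from $s\le t-1$ and $n\le t-1$. Apply (14) on $[s,s+1]$, where each derivative costs $C_0\langle s\rangle$. This gives

$$
\sum_{j\le5}\|\partial_v^jb_t\|_*\le C_0\varepsilon_0\int_0^\infty\langle s\rangle^{6-q}ds\le C_0\varepsilon_0.
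$$

The remaining contributions make up $\tilde h_t$. Each is either more recent than $t-1$, or has mean zero and carries the factor $e^{-c\nu(t)(t-s)^3}$. For $s\le t/2$ this factor is at most $Ce^{-c\nu_0t}$. So (14) gives $\|\tilde h_t\|_*\le C_0\varepsilon_0\langle t\rangle^{2-q}$.

Now insert $h_s=U_{s,0}\mu+b_s+\tilde h_s$ into (22) and take the field. There are four contributions to $S_t$.

- By (16), the term $U_{s,0}\mu$ produces the kernel $\kappa_k(r)e^{-\Phi}$ with $0\le\Phi\le\nu_0k^2r^2$. Since $\int\langle r\rangle^q(\sum_kk^4r^4|\kappa_k(r)|^2)^{1/2}dr<\infty$, its field differs from $\mathcal LF$ by at most $C\nu_0\varepsilon_0\langle t\rangle^{-q}$.
- The term $b_s$ produces a kernel bounded by $C_0\varepsilon_0r\langle kr\rangle^{-5}e^{-c\nu(t)r^3}$. Splitting at $s=t/2$, it contributes at most $C_0\varepsilon_0^2\langle t\rangle^{-q}$.
- By (15), the term $\tilde h_s$ contributes at most $C_0\varepsilon_0^2\langle t\rangle^{4-2q}$.
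- The jumps and $E[f-h]$ contribute at most $C_0\varepsilon_1\langle t\rangle^{-q}$.

Altogether,

$$
\|S_t\|_\infty\le(C\nu_0\varepsilon_0+C_0\varepsilon_0^2+C_0\varepsilon_1)\langle t\rangle^{-q}.
$$

Choose $\nu_0$, $\varepsilon_0$ and $\varepsilon_1$ small, in this order, with $C_0\varepsilon_0\le\nu_0$. The right side is then at most $\frac12\varepsilon_0\langle t\rangle^{-q}$. Since $\|S_0\|_\infty\le\varepsilon_1$, continuity completes the proof. ∎

#### 4.2.3 Proof of Lemma 3

By causality, we may truncate $S$ at time $T$ and work on the whole time axis. Convolution with a causal kernel in $L^1_{t,x}$ commutes with $\partial_t+w\partial_x$, so its norm on $\mathbb Y$ is at most its $L^1$ norm. By (13), the modes $|k|>M'$ of $G$ have total norm $O(\|S\|_{\mathbb Y})$.

For a scalar signal $\phi$, put

$$
[\phi]=\tau\sup_{t,\omega}\Big|\int_0^\infty e^{-(1/\tau+i\omega)r}\phi(t-r)\,dr\Big|.
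$$

We have

$$
[S_k]\lesssim\frac{\|S\|_{\mathbb Y}}{|k|},\qquad\Big\|\sum_{|k|\le M'}G_ke^{ikx}\Big\|_{\mathbb Y}\lesssim\max_{|k|\le M'}[G_k],\qquad[\phi]\lesssim\|\phi\|_{\mathbb S}. \tag{23}
$$

For the first bound, take $w=\omega/k$ in (17) and integrate by parts. For the second, take $B_k(t)=\int_0^\infty e^{-(1/\tau+ikw)r}G_k(t-r)\,dr$ and $A=B/\tau$. For the third, cut the integral into sampling intervals.

Conversely, we claim that for $\kappa\in H^1(\mathbb R)$ supported in $[0,2]$,

$$
\|\kappa*\phi\|_{\mathbb S}\lesssim\|\kappa\|_{H^1}[\phi]. \tag{24}
$$

Let $z=1/\tau+i\omega$. By periodicity we may assume $|\omega|\le\pi/\eta$. The sum to be bounded equals

$$
\int_0^\infty e^{-zr}\Phi(r)\phi(t-r)\,dr,\qquad\Phi(r)=\sum_{j\ge0}e^{z(r-j\eta)}\kappa(r-j\eta).
$$

For $r\ge2$, the function $\Phi$ is $\eta$-periodic and locally in $H^1$. Its Fourier coefficients have $\ell^1$ norm $O(\|\kappa\|_{H^1})$, and each exponential contributes at most $[\phi]/\tau$. On $[0,2]$, write $\phi=B'+B/\tau$ with $|B|\le[\phi]/\tau$ and integrate by parts. This proves (24).

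Delays preserve both norms in (24). A partition of unity cuts $\kappa_k$ into pieces of length at most $2$ whose $H^1$ norms sum to $O(|k|^{-1/2})$. Hence

$$
\|\mathcal LS\|_{\mathbb S}\lesssim\sum_{k\ne0}|k|^{-3/2}\|S\|_{\mathbb Y}\lesssim\|S\|_{\mathbb Y}.
$$

In the same way, $\|\partial_x\theta*S\|_{\mathbb S}\lesssim\|S\|_{\mathbb Y}$.

A causal linear operator that is bounded in sup norm and commutes with delay by $\eta$ is bounded on $\mathbb S$, uniformly in $\tau$. This applies to $\mathcal T$, to $\mathcal C$, and to the sample-and-hold map that sends $\partial_x\theta*S$ to $\mathcal CS$. Since

$$
G-S=\mathcal T\big((I+\mathcal C)\mathcal LS+\mathcal CS+d\big),
$$

we get $\|G-S\|_{\mathbb S}\lesssim\|S\|_{\mathbb Y}+\|d\|_{\mathbb S}$. Now (23) bounds the modes $|k|\le M'$ of $G$. ∎

#### 4.2.4 Proof of Lemma 4

In Steps 1–3 we use the rescaled variables

$$
t'=t/\tau,\qquad v'=\tau v,\qquad h'=\tau h,\qquad F'=\tau^2F,
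$$

and drop the primes. The relation between $h$ and $E[h]$ is unchanged. Now $\nu=1$, $T\le\tau^2$, and the norm (17) has time scale $1$. Put

$$
\varpi(v)=\langle v/\tau\rangle^{-2},\qquad\|g\|=\sup|g|/\varpi.
$$

The hypotheses become $\|G\|_{\mathbb Y,T}\le a$, $\|e\|_\infty\le a^2$ and $\sum\|J\|\le a^2$.

Write $U_t=U_{t,0}$. Let $\mu^*_t$ be the heat evolution of the rescaled profile, and $m=\partial_v\mu_t^*$. Then $\|m\|+\|\partial_vm\|\lesssim1$. Since $\varpi(v+u)\le2\langle u/\tau\rangle^2\varpi(v)$, the operator $U_t$ is bounded for $t\le\tau^2$. For $1\le t\le\tau^2$,

$$
\|U_t(g-\bar g)\|+\|\nabla U_t(g-\bar g)\|\lesssim e^{-t}\|g\|,\qquad\|\partial_v^jU_t\bar g\|\lesssim t^{-j/2}\|g\|. \tag{25}
$$

The linear response to $G$ over $[s,t]$ is

$$
\ell_{t,s}=-\int_s^tU_{t-r}(G_rm_r)\,dr.
$$

It has zero $x$-average. We use the following estimates on a single time window.

**Lemma 5.** *Let $0\le t-s\le1$ and $\Delta=P^F_{t,s}-U_{t-s}$.*

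*(a) $\|P^F_{t,s}\phi\|\lesssim\|\phi\|$ and $\|\Delta\phi\|\lesssim a\|\nabla\phi\|$.*

*(b) $\|\ell_{t,s}\|+\|\nabla\ell_{t,s}\|\lesssim a$ and $\|\Delta\mu^*_s-\ell_{t,s}\|\lesssim a^2$.*

*(c) If $t-s=1$, then $\|\Delta\phi\|\lesssim a^{1/4}\|\phi\|$.*

*(d) $\overline{\Delta\phi}=\partial_vQ[\phi]$, where $Q$ is linear and $\|Q[\phi]\|\lesssim a\min(\|\phi\|,\|\nabla\phi\|)$.*

This lemma is proved in Appendix A.

**Step 1: summing over $\tau^2$ windows.** Put $\ell_t=\ell_{t,0}$. By (b) and (25), $\|\ell_t\|+\|\nabla\ell_t\|\lesssim a$.

At integer times, let $h_n$ denote the left limit. Let $\Delta_n$ be the operator $\Delta$ for the window $[n,n+1]$. Let $\hat J_n$ be the sum of the jumps in $[n,n+1)$, propagated to time $n+1$, so that $\sum_n\|\hat J_n\|\lesssim a^2$. Define

$$
R_n=\Delta_nh_n-\ell_{n+1,n},\qquad Q_n=Q[h_n].
$$

Then $\bar R_n=\partial_vQ_n$. By induction, with terms of negative index equal to zero,

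$$
h_n=\mu_n^*+\ell_n+h_n^\circ+(R_{n-1}+\hat J_{n-1}),\qquad h_n^\circ=\sum_{i\le n-2}U_{n-1-i}(R_i+\hat J_i). \tag{26}
$$

Let $\alpha=\max_n\|R_n\|$ and $\beta=\max_n\|Q_n\|$, which are finite. In $h_n^\circ$, the parts of mean zero decay exponentially. The $x$-averages of the $R_i$ are in divergence form, so (25) gives them gradients of size $\beta/(n-1-i)$. Hence

$$
\|\nabla h_n^\circ\|\lesssim\alpha+\Lambda\beta+a^2.
$$

Apply Lemma 5 to (26). We use (b) on $\mu_n^*$, (a) on $\ell_n+h_n^\circ$, and (c) on the last bracket. We then use (d) on every term. This yields

$$
\alpha\lesssim a^2+a(\alpha+\Lambda\beta)+a^{1/4}\alpha,\qquad\beta\lesssim a(1+\alpha+\Lambda\beta).
$$

Since $a\Lambda$ and $a^{1/4}$ are small, we conclude that $\beta\lesssim a$ and $\alpha\lesssim a^2\Lambda$.

For $t\in[n,n+1)$, set $b_t=U_{t-n}\overline{h_n^\circ}$ and $g_t=h_t-\mu_t^*-b_t$. Use (25) again, and (a) and (b) on $[n,t]$. We obtain

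$$
\|g_t-\ell_t\|\lesssim a^2\Lambda,\qquad\|g_t\|\lesssim a,\qquad\|\partial_vb_t\|\lesssim a\Lambda,\qquad\|b_t\|\lesssim a\tau. \tag{27}
$$

In the original variables these give the first two bounds in (19).

The function $b$ solves the heat equation between integer times, and its jumps have norm $O(a^2\Lambda)$. Thus $E[g]=E[h]$, and

$$
D_Fg=-F\tilde m,\qquad\tilde m=m+\partial_vb,
$$

apart from jumps of total norm $O(a^2\Lambda)$ per unit time.

**Step 2: from the distribution to the field.** Integrating (27) in $v$ would lose a factor $\tau$. We reduce this loss to $\Lambda$.

Fix $w$, write $\mathsf D=\partial_t+w\partial_x$, and choose a decomposition $G=A+\mathsf DB$ of size at most $2a$. Put

$$
\tilde A=A+e,\quad u=v-w,\quad p=u-B(t,x),\quad\psi(p)=\frac p{1+p^2},\quad\chi(p)=\frac1{1+p^2}.
$$

Then

$$
(\partial_t+v\partial_x+F\partial_v)p=\tilde A-u\partial_xB,\qquad u\psi(p)=1-\chi(p)+B\psi(p).
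$$

Multiply the equation for $g$ by $\psi(p)$ and integrate in $v$. Between jump times, this gives the distributional identity

$$
\begin{aligned}
\partial_x^2E[g]={}&\partial_x\int\big(\chi(p)-B\psi(p)\big)g\,dv-\mathsf D\int\psi(p)g\,dv\\
&+\int\big(\psi'(p)(\tilde A-u\partial_xB)+\psi''(p)\big)g\,dv-F\int\psi(p)\tilde m\,dv.
\end{aligned}\tag{28}
$$

Since $D_0\ell=-Gm$, the same identity holds for $\ell$, with $B=\tilde A=0$ and last term $-G\int\psi(u)m\,dv$. We subtract the two identities.

The functions $\psi(p)$, $\chi(p)$, their derivatives, and $u\psi'(p)$ are all $O(\langle u\rangle^{-1})$. Each velocity integral therefore costs a factor

$$
\Lambda_w:=\int\frac{\varpi(v)}{\langle v-w\rangle}\,dv\lesssim\Lambda.
$$

By (27), the differences of the first two integrals are $O(a^2\Lambda\Lambda_w)$ in sup norm. The difference of the third obeys the same bound in $L^1_tL^\infty_x$ on each unit time interval.

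The difference of the last terms is

$$
-F\,\Gamma(t,B)-e\int\psi(u)m\,dv,\qquad\Gamma(t,y)=\int\big(\psi(u-y)\tilde m-\psi(u)m\big)dv.
$$

The term with $e$ is $O(a^2\Lambda_w)$. For $|y|\le2a$ we have

$$
|\Gamma|+|\partial_t\Gamma|\lesssim a\Lambda\Lambda_w.
$$

For $\partial_t\Gamma$, we used the heat equation for $m$ and $\tilde m$ and moved both derivatives onto $\psi$. Let $\Gamma_1(t,y)=\int_0^y\Gamma(t,y')\,dy'$. Since $F=\tilde A+\mathsf DB$, the chain rule gives

$$
F\,\Gamma(t,B)=\tilde A\,\Gamma(t,B)+\mathsf D\big[\Gamma_1(t,B)\big]-(\partial_t\Gamma_1)(t,B).
$$

The sup norm of $F$ does not appear on the right.

We have shown that, between jump times,

$$
\partial_x^2(E[h]-E[\ell])=\partial_xI_1+I_2+\mathsf DI_3,
$$

where

$$
\|I_1\|_\infty+\|I_3\|_\infty+\sup_t\int_{t-1}^t\|I_2\|_\infty\,ds\lesssim a^2\Lambda\Lambda_w.
$$

The jumps of $I_3$, including its initial value, obey the same bound per unit time.

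Applying $\partial_x^{-2}$ gives a decomposition as in (17), with the required regularity, up to Dirac masses at the jump times. A mass $\delta_{t_0}(t)c(x)$ equals $B'+\mathsf DB'$, where

$$
B'=\mathbf 1_{t>t_0}e^{-(t-t_0)}c(x-w(t-t_0)).
$$

These corrections are summable because of the exponential factor. Therefore

$$
\|E[h]-E[\ell]\|_{\mathbb Y,T}\lesssim a^2\Lambda^2. \tag{29}
$$

**Step 3: the electric energy.** Apply the same argument to (28) alone, with $\Gamma=\int\psi(u-y)\tilde m\,dv$. It gives $\|E[h]\mathbf 1_{t\le T}\|_w\lesssim a\Lambda_w$. For $t\le T$, an integration by parts then bounds

$$
\int_0^\infty e^{-r}E[h_{t-r}](x-wr)\,dr
$$

by $Ca\Lambda_w$ in $W^{1,\infty}(\mathbb T)$, and hence in $H^1(\mathbb T)$. Square this bound and integrate in $w$. Plancherel's theorem in $r$ gives

$$
\sum_k|k|\int_0^\infty e^{-2r}|E[h_{t-r}]_k|^2dr\lesssim a^2\int\Lambda_w^2\,dw\lesssim a^2\Lambda^2\tau.
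$$

The last step is Young's inequality, after splitting $\langle u\rangle^{-1}$ at $|u|=\tau$. There are $O(\tau^2)$ windows, and undoing the scaling multiplies the energy integral by $\tau^{-3}$. This proves the last bound in (19).

**Step 4: comparison with $\mathcal L$.** We return to the original variables. By (16), $E[\ell]-\mathcal LG=\kappa'\star G$, where

$$
(\kappa'\star G)_k(t)=\int_0^t\kappa'_k(t-s,s)G_k(s)\,ds,\qquad\kappa_k'(r,s)=r\hat\mu(kr)-r\hat\mu^*(kr)e^{-\nu k^2r^2(s+r/3)}.
$$

Since $\nu(s+r)\le\nu_0$, we have

$$
|\kappa_k'|\lesssim\nu_0r\langle kr\rangle^{-5},\qquad|\partial_s\kappa_k'|\lesssim\nu r\langle kr\rangle^{-3}.
$$

Both bounds lie in $L^1_r\ell^2_k$. If $G=A+\mathsf DB$, then

$$
\kappa'\star G=\kappa'\star A-(\partial_s\kappa')\star B+\mathsf D(\kappa'\star B).
$$

Hence $\|E[\ell]-\mathcal LG\|_{\mathbb Y,T}\lesssim(\nu_0+\nu\tau)a\lesssim\nu_0a$. Together with (29), this proves (18). ∎

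### 4.3 Proof of Proposition 2

Let $\mathcal D_k(z_0)=0$ with $\gamma=\operatorname{Re}z_0>0$, and put $\phi=-\mu'/(z_0+ikv)$. Then $e^{z_0t+ikx}\phi$ solves the uncontrolled linearized system, with field $e^{z_0t+ikx}$.

**Step 1: a growing mode cannot be erased.** Let $g$ solve the equation for mode $k$, with no dither, $g(0)=\phi$, and any control $H$ that is constant on sampling intervals. We claim that $\|g(T)\|_{L^2}\ge c$, uniformly in $H$ and in $T\in\eta\mathbb N$.

Define $F=e^{z_0t}$ for $t<0$, $F=E+H$ on $[0,T]$, and $F=H=0$ after $T$. Denote two-sided Laplace transforms by a tilde. Then

$$
g(T,v)=-e^{-ikvT}\mu'(v)\tilde F(-ikv),\qquad\mathcal D_k\tilde F=\tilde H-\tilde R,
$$

where $R=\mathbf 1_{t>T}\,\kappa_k*F$. The function $R$ is the field of the free evolution of $g(T)$. By Plancherel's theorem, $\|R\|_{L^2}\lesssim\|g(T)\|_{L^2}$. Since $\mathcal D_k$ is bounded on the imaginary axis,

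$$
\int|\mu'(v)|^2|\tilde H(-ikv)|^2dv\lesssim\|g(T)\|_{L^2}^2.
$$

We have $\tilde H(z)=z^{-1}(1-e^{-z\eta})P(e^{-z\eta})$ for a polynomial $P$. Restrict the integral to $|kv\eta|\le\pi$, where the prefactor is bounded below. The function $\mu'$ is analytic and not identically zero, so $\log|\mu'|$ is integrable on this interval. Let $O$ be the outer function on the unit disc with that boundary modulus. Then $PO$ has Hardy $H^2$ norm $\lesssim\|g(T)\|_{L^2}$. As $O$ has no zeros in the disc,

$$
|\tilde H|+|\tilde R|\lesssim\|g(T)\|_{L^2}
$$

in a fixed neighborhood of $z_0$.

On the other hand, $\tilde F-(z_0-z)^{-1}$ is entire. Let $n$ be the multiplicity of the zero $z_0$. The derivative of order $n-1$ of $\mathcal D_k\tilde F$ at $z_0$ is then a nonzero constant, independent of $H$ and $T$. Cauchy's estimate proves the claim.

**Step 2: the readings keep revealing new growing modes.** Take $g_0=\alpha\operatorname{Re}(\phi e^{ikx})$ with $\alpha\sim\mathcal N(0,\sigma^2)$, and let $T=J\eta$. Let $\mathcal F_j$ be generated by the whole dither and by $y_1,\dots,y_j$, for $0\le j\le J$. Let $\mathcal F_{J+1}$ also contain $\alpha$. Put

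$$
\alpha_j=\mathbb E[\alpha\mid\mathcal F_j],\qquad V_j=\mathbb E(\alpha-\alpha_j)^2.
$$

After the known response to past inputs is subtracted, the readings are $c_{i,l}\alpha+\sigma W_{i,l}$, with deterministic $|c_{i,l}|\lesssim e^{\gamma l\eta}$. Gaussian conditioning gives $V_j\gtrsim\sigma^2e^{-2\gamma j\eta}$ for $j\le J$.

The difference $\mathbb E[g_t\mid\mathcal F_j]-\mathbb E[g_t\mid\mathcal F_{j-1}]$ solves the linearized system without dither. It starts from $(\alpha_j-\alpha_{j-1})\operatorname{Re}(\phi e^{ikx})$, and its control vanishes before time $j\eta$. By Step 1, its norm at time $T$ is at least $c|\alpha_j-\alpha_{j-1}|e^{\gamma j\eta}$. For $j=J+1$ this bound is immediate.

These martingale differences are orthogonal, and $V_{J+1}=0$. Summation by parts gives

$$
\mathbb E\|g_T\|_{L^2}^2\gtrsim\sum_{j=1}^{J+1}(V_{j-1}-V_j)e^{2\gamma j\eta}\ge\sum_{j=1}^JV_j\big(e^{2\gamma(j+1)\eta}-e^{2\gamma j\eta}\big)\gtrsim\sigma^2T.\qquad∎
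$$

## 5 Discussion

Finitely many noisy density sensors can hold a nonlinear collisionless plasma near an unstable equilibrium for as long as linear theory permits, up to a logarithm. Once the dither is present, a linear policy only needs to pass a linear stability test. That test is an open condition, so a sufficiently accurate cloned policy passes it too.

The result has limitations. The dither has small impulse, but it is white in time and uses a polynomially growing number of spatial modes. It is thus cheap in sensing and demanding in actuation. We do not know whether the horizon $\sigma^{-2+o(1)}$ can be reached without it, or with finitely many actuators. We have not optimized the power of the logarithm. Finally, identity (28) and Lemma 5(d) use one space dimension. In higher dimensions resonances lie on hyperplanes in velocity, and the norm (17) would have to change.

## Appendix A. Proof of Lemma 5

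We use the rescaled variables of Section 4.2.4. The force is fixed, and expectations refer to an auxiliary Brownian motion $\mathsf W$. We have $P^F_{t,s}\phi(x,v)=\mathbb E\phi(X_s^F,V_s^F)$, where

$$
V_r^F=v+\sqrt2\,\mathsf W_{t-r}-\int_r^tF(u,X_u^F)\,du,\qquad X^F_r=x-\int_r^tV^F_u\,du.
$$

Let $(X^0,V^0)$ be the path with $F=0$ and the same $\mathsf W$. Put $\Omega=1+\sup_{[0,1]}|\mathsf W|$.

Take a decomposition $G=A+(\partial_t+v\partial_x)B$ of size at most $2a$ in the frame $w=v$. Along any $C^1$ curve with $\dot X=V$,

$$
\int_r^tG(u,X_u)\,du=B(t,X_t)-B(r,X_r)+\int_r^t\big(A-(V_u-v)\partial_xB\big)(u,X_u)\,du.
$$

Consider two such curves with $|V-v|,|V'-v|\le R$, where $R\ge1$. The identity gives

$$
\Big|\int_r^tG(u,X_u)\,du\Big|\lesssim aR,\qquad\Big|\int_r^t\big(G(u,X_u)-G(u,X'_u)\big)du\Big|\lesssim aR\sup\big(|X-X'|+|V-V'|\big). \tag{30}
$$

Since $a$ is small and $|e|\le a^2$, the first bound implies

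$$
\sup_{[s,t]}\big(|X^F-X^0|+|V^F-V^0|\big)\lesssim a\Omega. \tag{31}
$$

The same argument applies to forward characteristics. Along all these paths the weight $\varpi$ changes by at most a factor $C\Omega^2$, and $\Omega$ has all moments.

**Part (a).** This follows from (31) and the mean value theorem.

**Part (b).** Since $m$ solves the heat equation, $m(r,V_r^0)$ is the conditional expectation of $m(s,V_s^0)$ given $\mathsf W$ on $[0,t-r]$. Hence

$$
\ell_{t,s}(x,v)=-\mathbb E\big[m(s,V_s^0)\,I\big],\qquad I=\int_s^tG(r,X_r^0)\,dr.
$$

By (30), both $I$ and its local Lipschitz constant in $(x,v)$ are $O(a\Omega)$. This gives the first bound. By (30) and (31),

$$
V^F_s-V_s^0=-I+O(a^2\Omega^2).
$$

Taylor's formula for $\mu_s^*(V_s^F)-\mu^*_s(V_s^0)$ gives the second.

**Part (c).** We show that the laws of $(X_s^F,V_s^F)$ and $(X_s^0,V_s^0)$ are within $O(a^{1/2})$ in total variation. By Girsanov's theorem, removing $e$ changes the first law by $O(a^2)$. So we may assume $F=G$.

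Write $\mathsf W=\mathsf W^\perp+\mathsf g_1\mathsf h_1+\mathsf g_2\mathsf h_2$, where $\mathsf h_1,\mathsf h_2$ form an orthonormal basis of $\operatorname{span}\{u,u^2\}$ in the Cameron–Martin space. The vector $\mathsf g\in\mathbb R^2$ is standard Gaussian and independent of $\mathsf W^\perp$. The pair $(\mathsf W_1,\int_0^1\mathsf W)$ is an invertible linear function of $\mathsf g$ alone. After lifting $x$ to $\mathbb R$, the two endpoints therefore have the form

$$
z_*+\mathsf L\mathsf g\qquad\text{and}\qquad z_*+\mathsf L(\mathsf g+\Psi(\mathsf g)).
$$

Here $z_*$ is deterministic, $\mathsf L$ is a fixed invertible matrix, and $\Psi$ depends on $\mathsf W^\perp$.

Fix $\mathsf W^\perp$ with $\sup|\mathsf W^\perp|\le a^{-1/2}$, and consider the ball $|\mathsf g|\le a^{-1/2}$. The excluded event has probability $O(e^{-c/a})$. By (31), $|\Psi|\lesssim a^{1/2}$ on the ball. For two points $\mathsf g,\mathsf g'$ of the ball, (30) gives

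$$
\sup|V-V'|\le C|\mathsf g-\mathsf g'|+Ca^{1/2}\sup|V-V'|.
$$

So $\sup|V-V'|\lesssim|\mathsf g-\mathsf g'|$, and a second use of (30) gives $\operatorname{Lip}\Psi\lesssim a^{1/2}$.

Extend $\Psi$ to $\mathbb R^2$ by composing it with the projection onto the ball. Then $\mathrm{id}+\Psi$ is a bi-Lipschitz bijection, with displacement $O(a^{1/2})$ and Jacobian $1+O(a^{1/2})$. By the change of variables formula, it moves the standard Gaussian law by $O(a^{1/2})$ in total variation.

Finally, $\varpi^2$ has expectation $O(\varpi(v)^2)$ under both endpoint laws. The Cauchy–Schwarz inequality gives $|\Delta\phi(x,v)|\lesssim a^{1/4}\varpi(v)\|\phi\|$.

**Part (d).** Put $Q[\phi](w)=\iint_{v<w}\Delta\phi\,dx\,dv$. By duality,

$$
Q[\phi](w)=\iint\phi\,(\pi^F-\pi^0)\,dx\,dv,
$$

where $\pi^F(s,x,v)$ is the probability that the forward characteristic from $(s,x,v)$ has velocity less than $w$ at time $t$. The forward version of (31) gives

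$$
|\pi^F-\pi^0|\le\mathbb P\big(|v+\sqrt2\,\mathsf W_{t-s}-w|\le Ca\Omega\big).
$$

By Fubini's theorem,

$$
\iint\langle v-w\rangle^3|\pi^F-\pi^0|\,dx\,dv\lesssim a. \tag{32}
$$

This proves $\|Q[\phi]\|\lesssim a\|\phi\|$.

The function $\pi^F$ solves $(\partial_s+v\partial_x+F\partial_v+\partial_v^2)\pi^F=0$. It tends to $1$ as $v\to-\infty$ and to $0$ as $v\to+\infty$. Since $F$ has mean zero,

$$
\frac d{ds}\iint(\pi^F-\pi^0)\,dx\,dv=\int F\,dx=0.
$$

The integral vanishes at $s=t$, and hence for all $s$. We may therefore replace $\phi$ by $\phi-\phi(0,w)$ in the formula for $Q[\phi](w)$. This difference is at most $C\|\nabla\phi\|\,\varpi(w)\langle v-w\rangle^3$ in absolute value, so (32) gives $\|Q[\phi]\|\lesssim a\|\nabla\phi\|$. ∎
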